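\documentclass[onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,bm,hyperref}

\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Perr}{P_{\rm err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Finitely many test channels for universal channel resolvability and private channel coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Codes that are secure against all memoryless quantum eavesdroppers of bounded Holevo information and unbounded dimension have been obtained from expander graphs. We show that independence of the output dimension does not require any structure of the code. For every finite input dimension and every $\delta\in(0,1)$, there is a finite set of finite-dimensional test channels such that any quantum channel, once its output is erased with probability $\delta$, is dominated by a test channel. The mutual informations of the two channels differ by an amount that vanishes with $\delta$. The domination is exact: for every blocklength $n$, every reference system, and every pair of inputs, the outputs of the erased channel are no further apart in trace distance than those of the test channel. Without erasures, the bound holds up to a factor $(1-\delta)^{-n}$. A dual bound holds for the error of classical and quantum codes when the decoder knows the channel.

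Consequently, up to an arbitrarily small rate slack and erasure probability, a sequence of codebooks achieves resolvability uniformly over classical-quantum channels of all dimensions if and only if it does so for each fixed finite-dimensional channel. For exponents, no erasure is needed. Random private codes can be derandomized in the same sense. In general, a test channel cannot simulate the channel it dominates. We bound the number of test channels, but we neither construct them nor bound their dimensions.
\end{abstract}
\maketitle

\section{Introduction}
A universal code must be chosen without a description of the channel over which it will be used. For classical-quantum (c-q) channels, Hayashi~\cite{Hayashi2009} constructed universal codes for reliable transmission, and Datta and Hsieh~\cite{Datta2010} added secrecy by random coding. Random coding bounds the leakage to each fixed eavesdropper on average over the codebook. It does not show that one codebook is good against all eavesdroppers, including one who chooses her channel after seeing the codebook. Matsuura, Hayashi, and Hsieh~\cite{MHH} removed this defect. They proved that a constant-composition codebook whose Schreier graph is a sufficiently good spectral expander achieves resolvability for every memoryless c-q channel with Holevo information below its rate. Their bound does not contain the output dimension. This raises the question of which codes are universal in this strong sense. Expansion is a sufficient condition, and its use relies on the permutation symmetry of identical channel uses.

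The usual route from a single channel to a class of channels is a finite net~\cite{BBT,Bjelakovic2009}. Such a net grows with the output dimension. It also grows with the blocklength $n$, because the approximation errors of the individual uses add up. For classical outputs, the dependence on the output alphabet can be removed by upgrading: every channel is a post-processing of one with a bounded output alphabet and almost the same mutual information~\cite{TalVardy,OrdentlichTal}. This is false for quantum outputs (see Sec.~\ref{sec:limits}). Approximating entropic quantities, as continuity bounds do~\cite{LeungSmith,Shirokov}, is not enough either. An error of $\varepsilon$ per use determines the leakage only up to $\varepsilon n$, whereas secrecy requires it to vanish.

In this paper, we show that there is nevertheless a finite set of test channels that depends on neither the output dimension nor the blocklength. Let $\cN_{[\delta]}$ denote the channel $\cN$ followed by an erasure with probability $\delta$. For each input dimension $d$ and each $\delta\in(0,1)$, we find a finite set of finite-dimensional channels in which every $\cN$ has a partner $\cN^+$ satisfying
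\begin{equation}
\bigl\|\bigl(\cN_{[\delta]}^{\otimes n}\otimes\mathrm{id}\bigr)(X)\bigr\|_1\le\bigl\|\bigl((\cN^+)^{\otimes n}\otimes\mathrm{id}\bigr)(X)\bigr\|_1
\label{eq:intro}
\end{equation}
for all $n$ and all Hermitian $X$. The mutual informations of $\cN$ and $\cN^+$ differ by $O(\delta\log(d/\delta))$. Since the constant in Eq.~\eqref{eq:intro} is one, a trace-distance security guarantee against $\cN^+$ holds against $\cN_{[\delta]}$ with the same security parameter, whatever the code is. The sender can enforce the effect of the erasures by randomizing a fraction $\delta$ of the letters. Without erasures, the exponent of the guarantee drops by at most $-\log(1-\delta)$. The theorem allows quantum inputs and products of different channels. Applied to complementary channels, it also bounds the decoding error of classical and quantum codes, for a decoder that knows the channel.

This gives a criterion for dimension-independent resolvability that is necessary and sufficient, up to the rate slack and the erasures. It also shows that the expectation over a random code and the supremum over channels can be exchanged. Thus, with the same provisos, the gap between random coding and full universality that motivated Ref.~\cite{MHH} closes for every channel-independent ensemble of encoders.

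The proof has three ingredients. First, we enlarge the Gram operator of the Kraus operators slightly, so that it becomes a band matrix comparable to a product operator. Second, we expand the loss of trace norm under the channel in a power series. This series defines a Pick function, so its coefficients are nonnegative and its tail is small \emph{relative to the loss itself}. Third, homogeneity confines the truncated series to a function space whose dimension does not depend on the channel. The relative error bound is what yields the constant one.

The closest earlier result that we know is a theorem of Ozawa~\cite{Ozawa}: the subspaces of a given finite dimension in preduals of von Neumann algebras form a compact set in the completely bounded Banach--Mazur distance. It compares trace norms up to a factor $1+\varepsilon$ per use, so it is a qualitative counterpart of our bound without erasures. That factor grows exponentially with $n$, and the theorem does not give Eq.~\eqref{eq:intro}. We do not use it. Finite nets for single-letter Holevo information curves appear in Ref.~\cite{Curves}. Obstructions to physically compressing a large quantum system are studied in Ref.~\cite{Wolff}, which also groups eigenvalues into geometric bins, as we do below. The order in Eq.~\eqref{eq:intro} belongs to the comparison of quantum experiments by decision problems~\cite{Buscemi,Jencova}, and it implies the completely less noisy order~\cite{HRS,ZhuWang}. Recent work on universal protocols~\cite{WMT,Rizzo,WHMC} concerns channel-independent operations on systems of a given dimension, and is complementary to ours.

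Section~\ref{sec:notations} collects the tools. Section~\ref{sec:test} proves the main theorem. Sections~\ref{sec:resolvability} and \ref{sec:private} apply it to resolvability and to private coding. Section~\ref{sec:limits} shows that the erasures cannot be dropped from Eq.~\eqref{eq:intro} and that domination cannot be replaced by simulation.

\section{Notations and preliminaries}\label{sec:notations}
Logarithms are natural, and $h_2$ is the binary entropy. The input of one channel use is $A=\mathbb{C}^d$ with $d\ge2$. A channel is a completely positive trace-preserving map into the trace class of a separable Hilbert space. We call it finite-dimensional if its output is. Reference systems $R$ and $S$ are finite-dimensional unless stated otherwise. Identity operators and identity channels on the remaining tensor factors are usually omitted.

\subsection{Comparison of channels}
For a channel $\cN$ and $\delta\in(0,1)$, the erased channel is
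\begin{equation}
\cN_{[\delta]}(Y)\coloneqq(1-\delta)\cN(Y)\oplus\delta\,\tr[Y]\ketbra{e}{e}.
\end{equation}
\begin{definition}
For channels with the same input $A$, we write $\cN\preceq\cM$ if $\|\cN(X)\|_1\le\|\cM(X)\|_1$ for every $S$ and every Hermitian operator $X$ on $A\otimes S$.
\end{definition}
This holds, for example, if $\cN$ is a post-processing of $\cM$. We define the gains
\begin{equation}
g_{\cN}(X)\coloneqq\|\cN(X)\|_1-\|\tr_AX\|_1,\qquad g(X)\coloneqq\|X\|_1-\|\tr_AX\|_1.
\end{equation}
Then $\cN\preceq\cM$ means $g_{\cN}\le g_{\cM}$, and
\begin{equation}
0\le g_{\cN}\le g,\qquad g_{\cN_{[\delta]}}=(1-\delta)g_{\cN}.\label{eq:gain}
\end{equation}

\subsection{Entropic quantities and decoding errors}
For a channel $\cN$ from $A$ to $B$ and a state $\rho$ on $R\otimes A\otimes S$, let
\begin{equation}
I_{\cN}(\rho)\coloneqq I(R:B|S)_{\cN(\rho)}=D\bigl(\cN(\rho)\,\big\|\,\cN(\rho_R\otimes\rho_{AS})\bigr)-I(R:S)_\rho .
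\end{equation}
This quantity is convex in $\cN$, and it satisfies $0\le I_{\cN}\le2\log d$ and $I_{\cN_{[\delta]}}=(1-\delta)I_{\cN}$. For states $\rho$ and $\tau$, let
\begin{equation}
F(\rho,\tau)\coloneqq\|\sqrt\rho\sqrt\tau\|_1,\qquad\beta(\rho,\tau)\coloneqq\tfrac12\|\sqrt\rho-\sqrt\tau\|_2^2=1-\tr[\sqrt\rho\sqrt\tau].
\end{equation}
H\"older's inequality gives $F^2\le\tr[\sqrt\rho\sqrt\tau]\le F$, and hence
\begin{equation}
\beta\le1-F^2\le2\beta.\label{eq:betaF}
\end{equation}

\begin{lemma}\label{lem:order}
If $\cN_i\preceq\cM_i$ for $i=1,\ldots,n$, then $\bigotimes_i\cN_i\preceq\bigotimes_i\cM_i$. If $\cN\preceq\cM$ and both channels are finite-dimensional, then $I_{\cN}\le I_{\cM}$, and $\beta(\cN(\rho),\cN(\tau))\le\beta(\cM(\rho),\cM(\tau))$ for all states $\rho,\tau$ on $A\otimes S$.
\end{lemma}
\begin{proof}
By finite-rank approximation, the defining inequality extends to separable $S$ and trace-class $X$. The first claim follows by replacing one factor at a time, with the other factors included in $S$.

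Frenkel's formula~\cite{Frenkel}, in the form given in Ref.~\cite{HircheTomamichel}, reads
\begin{equation}
D(\rho\|\tau)=\int_1^\infty\Bigl(\frac{\tr(\rho-t\tau)_+}{t}+\frac{\tr(\tau-t\rho)_+}{t^2}\Bigr)dt .
\end{equation}
Since $2\tr Y_+=\|Y\|_1+\tr Y$, it implies $I_{\cN}\le I_{\cM}$.

The quantum Chernoff theorem~\cite{Audenaert,NussbaumSzkola} states that $(1-\frac12\|\rho_0^{\otimes k}-\rho_1^{\otimes k}\|_1)^{1/k}$ converges to $\inf_{0<s<1}\tr[\rho_0^s\rho_1^{1-s}]$. For $\rho_0=\rho\otimes\tau$ and $\rho_1=\tau\otimes\rho$, this infimum equals $(\tr[\sqrt\rho\sqrt\tau])^2$ by the Cauchy--Schwarz inequality. Applying this to the outputs of $\cN^{\otimes2k}\preceq\cM^{\otimes2k}$ proves the last claim.
\end{proof}

We describe a code of length $n$ by a state $\rho$ on $R\otimes A^{\otimes n}\otimes S$, where $S$ is held by the receiver. For a channel $\cN$ from $A^{\otimes n}$ to $B$, the decoding error is
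\begin{equation}
\Perr(\rho,\cN)\coloneqq1-\sup_{\mathcal D}\tr\bigl[\Pi\;\mathcal D\circ\cN(\rho)\bigr],
\end{equation}
where $\mathcal D$ runs over channels from $BS$ to a copy $\hat R$ of $R$. For a classical code, $\Pi=\sum_j\ketbra{jj}{jj}$, and we let $\cP$ be the dephasing of $R$ in the message basis. For a quantum code, $\Pi$ projects onto a maximally entangled vector of $R\hat R$, and we let $\cP$ replace $R$ by the maximally mixed state. The next lemma is a form of the known duality between decoding and decoupling~\cite{KRS,Coles}.

\begin{lemma}\label{lem:duality}
Let $\cN$ be finite-dimensional, with a finite-dimensional complementary channel $\cN^c$. Purify $\rho$ by a system $R'$, and let $\varphi$ be the marginal on $RA^{\otimes n}R'$. For both kinds of codes, $\beta_0\coloneqq\beta\bigl(\cN^c(\varphi),\cN^c(\cP(\varphi))\bigr)$ satisfies
\begin{equation}
\beta_0/4\le\Perr(\rho,\cN)\le2\beta_0 .
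\end{equation}
\end{lemma}
\begin{proof}
The receiver's systems purify $\omega\coloneqq\cN^c(\varphi)$. Dilate the decoder to an isometry. The success probability is then the largest squared overlap of the decoded vector with a unit vector in the range of $\Pi$. The marginals of these unit vectors on the systems not held by the receiver are exactly the $\cP$-invariant states. Uhlmann's theorem therefore gives $\Perr=\min_{\tau=\cP(\tau)}(1-F(\omega,\tau)^2)$.

Choosing $\tau=\cP(\omega)$ and using Eq.~\eqref{eq:betaF} gives the upper bound. The purified distance $\sqrt{1-F^2}$ is a metric that does not increase under $\cP$. Thus $\omega$ and $\cP(\omega)$ are both within distance $\sqrt{\Perr}$ of the optimal $\tau$, so $\beta_0\le1-F(\omega,\cP(\omega))^2\le4\Perr$.
\end{proof}

\subsection{Gram operators}
A \emph{Gram operator} is an operator $G\ge0$ on $A\otimes E$, with $E$ finite-dimensional, such that $\tr_EG=I_A$. It defines the channel
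\begin{equation}
\cN_G(Y)\coloneqq G^{1/2}(Y\otimes I_E)G^{1/2}.
\end{equation}
Every finite-dimensional channel has this form up to an isometry on the support of its outputs. Indeed, given Kraus operators $K_f$, put $K=\sum_fK_f\otimes\bra{f}$. The channel is $Y\mapsto K(Y\otimes I_E)K^\dagger$, and the polar decomposition of $K$ identifies it with $\cN_G$ for $G=K^\dagger K$. We abbreviate $g_{\cN_G}$ and $I_{\cN_G}$ to $g_G$ and $I_G$.

\begin{lemma}\label{lem:gram}
If two Gram operators on $A\otimes E$ satisfy $G'\ge(1-\theta)G$ with $\theta\in(0,1)$, then
\begin{equation}
g_{G'}\ge(1-\theta)g_G,\qquad I_{G'}\le I_G+2\theta\log d+2h_2(\theta).
\end{equation}
\end{lemma}
\begin{proof}
Write $G'=(1-\theta)G+\theta G''$, where $G''$ is a Gram operator. With an additional output qubit $C$, let
\begin{equation}
K'\coloneqq\sqrt{1-\theta}\,G^{1/2}\otimes\ket0_C+\sqrt\theta\,(G'')^{1/2}\otimes\ket1_C .
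\end{equation}
Since $K'^\dagger K'=G'$, this operator realizes $\cN_{G'}$. Measuring $C$ yields $(1-\theta)\cN_G\oplus\theta\cN_{G''}$, so $g_{G'}\ge(1-\theta)g_G+\theta g_{G''}\ge(1-\theta)g_G$.

The state of $C$ has diagonal $(1-\theta,\theta)$, so its entropy is at most $h_2(\theta)$. Discarding $C$ thus lowers the conditional mutual information by at most $2h_2(\theta)$. The remaining channel is $(1-\theta)\cN_G+\theta\cN_{G''}$, and convexity gives the second inequality.
\end{proof}

\subsection{Pick functions}
\begin{lemma}[Nevanlinna representation]\label{lem:pick}
Let $b>0$. Let $\phi$ be holomorphic on $\mathbb{C}\setminus[1/b,\infty)$ and real on $(-\infty,1/b)$. Suppose that $\phi(0)=0$ and that $\mathrm{Im}\,\phi(t)\ge0$ whenever $\mathrm{Im}\,t>0$. Then there is a finite positive measure $\nu$ on $[0,b]$ such that
\begin{equation}
\phi(t)=\int\frac{t}{1-ut}\,d\nu(u).
\end{equation}
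\end{lemma}
This is the standard representation $\phi(t)-\phi(0)=\alpha t+\int_{[1/b,\infty)}\bigl(\frac1{\lambda-t}-\frac1\lambda\bigr)d\mu(\lambda)$ with $\alpha\ge0$ (Chapter~II of Ref.~\cite{Donoghue}), after the substitution $u=1/\lambda$. The term $\alpha t$ corresponds to an atom at $u=0$.

\section{Finite sets of test channels}\label{sec:test}
Our main result is the following. Throughout, we set
\begin{equation}
\varepsilon_\delta\coloneqq2\delta\log d+2h_2(\delta/2).
\end{equation}

\begin{theorem}[Test channels]\label{theo:main}
For every $d\ge2$ and $\delta\in(0,1)$, there is a finite set $\cT$ of finite-dimensional channels with input $A=\mathbb{C}^d$ that has the following property. To every channel $\cN$ with input $A$ and arbitrary separable output, one can assign $\cN^+,\cN^-\in\cT$ so that the statements below hold for all $n$ and all such channels $\cN,\cN_1,\ldots,\cN_n$.
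\begin{enumerate}
\item (Secrecy) For every $S$ and every Hermitian $X$ on $A^{\otimes n}\otimes S$,
\begin{equation}
(1-\delta)^n\Bigl\|\Bigl(\bigotimes_i\cN_i\Bigr)(X)\Bigr\|_1\le\Bigl\|\Bigl(\bigotimes_i(\cN_i)_{[\delta]}\Bigr)(X)\Bigr\|_1\le\Bigl\|\Bigl(\bigotimes_i\cN_i^+\Bigr)(X)\Bigr\|_1.\label{eq:secrecy}
\end{equation}
\item (Reliability) For every classical or quantum code $\rho$, with the decoder optimized for the channel on each side,
\begin{equation}
\Perr\Bigl(\rho,\bigotimes_i\cN_i\Bigr)\le8(1-\delta)^{-n}\,\Perr\Bigl(\rho,\bigotimes_i\cN_i^-\Bigr).\label{eq:reliability}
\end{equation}
\item (Information) For every state $\rho$ on $R\otimes A\otimes S$,
\begin{equation}
|I_{\cN^\pm}(\rho)-I_{\cN}(\rho)|\le\varepsilon_\delta.\label{eq:information}
\end{equation}
\end{enumerate}
Moreover, $|\cT|\le\exp\exp\bigl(C_0\,d^3\delta^{-1}\log^2(d/\delta)\bigr)$ for an absolute constant $C_0$.
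\end{theorem}

The channels $\cN^+$ will be taken from the following class.
\begin{definition}[$(c,w)$-regular Gram operator]
Let $c\in(0,1)$ and $w\in\mathbb{N}$. A Gram operator $G$ on $A\otimes E$ is $(c,w)$-regular if there are a number $\kappa>0$ and mutually orthogonal projections $(P_l)_{l\in\mathbb{Z}}$ summing to $I_E$ such that, with $\sigma\coloneqq\kappa\sum_l4^{-l}P_l$,
\begin{equation}
c\,I_A\otimes\sigma\le G\le I_A\otimes\sigma,\qquad P_lGP_{l'}=0\quad\text{for }|l-l'|>w.
\end{equation}
\end{definition}
The dimension of $E$ is not restricted. We first show that every Gram operator becomes regular after a small enlargement.

\begin{lemma}\label{lem:regular}
Let $\theta\in(0,1/2)$, $c\coloneqq\theta/(16d^3)$, and $w\coloneqq\lceil\log_2(1/c)\rceil$. For every Gram operator $G$, after restricting $E$ to the support of $\tr_AG$, there is a $(c,w)$-regular Gram operator $\widetilde G\ge(1-\theta)G$.
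\end{lemma}
\begin{proof}
\noindent{\bf Step 1:} We choose the projections. The blocks $G_{ab}\coloneqq\bra aG\ket b$ are operators on $E$ with $\|G_{ab}\|_1\le(\tr G_{aa}\tr G_{bb})^{1/2}=1$. Define
\begin{equation}
\sigma_0\coloneqq(\tr_AG^2)^{1/2}=\Bigl(\sum_{a,b}G_{ab}^\dagger G_{ab}\Bigr)^{1/2}.
\end{equation}
This operator has the same support as $\tr_AG$, so it is invertible. Its trace is the trace norm of the column formed by the $d^2$ blocks, whence $\tr\sigma_0\le d^2$.

Let $P_l$ be the spectral projection of $\sigma_0$ for $(4^{-l-1},4^{-l}]$, and put $\sigma_1\coloneqq\sum_l4^{-l}P_l$. Then $\sigma_0^2\le\sigma_1^2$ and $\tr\sigma_1\le4d^2$. Every positive operator $Y$ on $A\otimes E$ satisfies $Y\le d\,I_A\otimes\tr_AY$. Hence $G^2\le d\sigma_1^2$, which gives
\begin{equation}
\|G\sigma_1^{-1}\|\le\sqrt d,\qquad G\le\sqrt d\,\sigma_1.\label{eq:Gsigma}
\end{equation}
The second inequality uses the operator monotonicity of the square root.

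\noindent{\bf Step 2:} We show that $G$ is almost a band matrix. For an operator $Y$, let $Y_j\coloneqq\sum_lP_lYP_{l+j}$, so that $\|Y_j\|\le\|Y\|$. Put $T\coloneqq\sigma_1^{-1/2}G\sigma_1^{-1/2}$. Writing $T=\sigma_1^{-1/2}(G\sigma_1^{-1})\sigma_1^{1/2}$ shows that $T_j=2^{-j}(G\sigma_1^{-1})_j$. Since also $T_{-j}=T_j^\dagger$, we obtain $\|T_j\|\le2^{-|j|}\sqrt d$. With $\gamma\coloneqq2dc=\theta/(8d^2)$, it follows that
\begin{equation}
\Bigl\|\sum_{|j|>w}T_j\Bigr\|\le2^{1-w}\sqrt d\le\gamma,\qquad\text{and thus}\qquad-\gamma\sigma_1\le\sum_{|j|>w}G_j\le\gamma\sigma_1.\label{eq:tail}
\end{equation}

\noindent{\bf Step 3:} We define
\begin{equation}
\widetilde G\coloneqq\frac1Z\Bigl(\sum_{|j|\le w}G_j+2\gamma\,I_A\otimes\sigma_1\Bigr),\qquad Z\coloneqq1+2\gamma\tr\sigma_1\le1+\theta.
\end{equation}
Since $\tr_EG_j=0$ for $j\ne0$, we have $\tr_E\widetilde G=I_A$. Equations~\eqref{eq:Gsigma} and \eqref{eq:tail} give
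\begin{equation}
G+\gamma\sigma_1\le Z\widetilde G\le G+3\gamma\sigma_1\le2d\,\sigma_1.
\end{equation}
Therefore $\widetilde G\ge(1-\theta)G$, and $\widetilde G$ is $(c,w)$-regular with $\sigma=2d\sigma_1/Z$.
\end{proof}

The next lemma is the central step. It approximates the loss $\|X\|_1-\|\cN_G(X)\|_1=g(X)-g_G(X)$ with an error proportional to $g(X)$, which may be far smaller than $\|X\|_1$. Let $\mathcal H$ denote the set of invertible Hermitian operators on the spaces $A\otimes\mathbb{C}^s$, $s\in\mathbb{N}$.

\begin{lemma}\label{lem:expansion}
Fix $c$, $w$, and an integer $m\ge2$. There is a complex vector space of functions on $\mathcal H$, of dimension at most $L\coloneqq2\bigl(d^2(2w+1)\bigr)^m$, that contains for every $(c,w)$-regular $G$ a real function $\ell_G$ with
\begin{equation}
0\le\ell_G\le g,\qquad0\le g-g_G-\ell_G\le(1-c)^{m-1}g.\label{eq:expansion}
\end{equation}
\end{lemma}
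\begin{proof}
Fix $X\in\mathcal H$ acting on $A\otimes S$. On $A\otimes S\otimes E$, define
\begin{equation}
Y\coloneqq X\otimes\sigma,\qquad D\coloneqq I-\sigma^{-1/2}G\sigma^{-1/2}.
\end{equation}
Then $Y$ is invertible and Hermitian, and $0\le D\le(1-c)I$. The operators $\cN_G(X)=G^{1/2}XG^{1/2}$, $XG$, and $Y(I-D)$ are similar. Hence $\|\cN_G(X)\|_1$ is the sum of the absolute values of the eigenvalues of $Y(I-D)$.

\noindent{\bf Step 1:} We continue this sum analytically along $Y(I-tD)$. Let $t\in\mathbb{C}\setminus[(1-c)^{-1},\infty)$. The segment $\Sigma_t\coloneqq\{1-tu:0\le u\le1-c\}$ does not contain zero. Thus some $\zeta\in\mathbb{C}$ satisfies $\mathrm{Re}(\zeta z)>0$ for all $z\in\Sigma_t$, and the same $\zeta$ works in a neighborhood of $t$.

If $Y(I-tD)v=\mu v$ for a unit vector $v$, then
\begin{equation}
1-t\langle v,Dv\rangle=\mu\,\langle v,Y^{-1}v\rangle.
\end{equation}
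So every eigenvalue has the form $\mu=z/q$ with $z\in\Sigma_t$ and $q\in\mathbb{R}\setminus\{0\}$. In particular, $\mathrm{Re}(\zeta\mu)\neq0$, and $\sgn(\mathrm{Re}(\zeta\mu))\,\mu=z/|q|$ does not depend on the choice of $\zeta$. We define
\begin{equation}
f(t)\coloneqq\sum_\mu\sgn(\mathrm{Re}(\zeta\mu))\,\mu,
\end{equation}
where eigenvalues are counted with algebraic multiplicity. No eigenvalue lies on the line $\mathrm{Re}(\zeta\mu)=0$, so $f$ is holomorphic by the argument principle. Each term is a positive multiple of a point of $\Sigma_t$. Hence $f$ is real for real $t$, and $\mathrm{Im}f(t)\le0$ for $\mathrm{Im}\,t>0$. Also, $f(0)=\tr|Y|$ and $f(1)=\|\cN_G(X)\|_1$.

Lemma~\ref{lem:pick}, applied to $f(0)-f$, gives a finite positive measure $\nu$ on $[0,1-c]$ such that
\begin{equation}
f(t)=f(0)-\sum_{k\ge1}\tau_kt^k\quad(|t|\le1),\qquad\tau_k=\int u^{k-1}d\nu(u)\ge0.\label{eq:moments}
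\end{equation}

\noindent{\bf Step 2:} We compute the coefficients and prove Eq.~\eqref{eq:expansion}. Let $\Gamma$ consist of two positively oriented contours, one in the open left half-plane and one in the open right half-plane, that together enclose the spectrum of $Y$. For small $t$, we may take $\zeta=1$. The argument principle and an integration by parts give
\begin{align}
f(t)-f(0)&=\frac1{2\pi i}\oint_\Gamma\sgn(\mathrm{Re}\,z)\,z\,\partial_z\log\det\bigl(I+t(z-Y)^{-1}YD\bigr)\,dz\\
&=-\frac1{2\pi i}\oint_\Gamma\sgn(\mathrm{Re}\,z)\,\log\det\bigl(I+t(z-Y)^{-1}YD\bigr)\,dz,
\end{align}
where the logarithm is defined by its power series in $t$. Therefore
\begin{equation}
\tau_k=\frac{(-1)^{k-1}}{2\pi ik}\oint_\Gamma\sgn(\mathrm{Re}\,z)\,\tr\bigl[\bigl((z-Y)^{-1}YD\bigr)^k\bigr]dz.\label{eq:tau}
\end{equation}
In particular, $\tau_1=\tr[|Y|D]$. Since $|Y|=|X|\otimes\sigma$ and $\tr_EG=I_A$,
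\begin{equation}
f(0)-\tau_1=\tr[|Y|(I-D)]=\tr[|X|G]=\|X\|_1.
\end{equation}
Setting $t=1$ in Eq.~\eqref{eq:moments} now yields
\begin{equation}
\sum_{k\ge2}\tau_k=\|X\|_1-\|\cN_G(X)\|_1=g(X)-g_G(X)\le g(X).
\end{equation}
Put $\ell_G(X)\coloneqq\sum_{k=2}^m\tau_k$. By Eq.~\eqref{eq:moments}, $0\le\tau_{k+m-1}\le(1-c)^{m-1}\tau_k$. Summing over $k\ge2$ proves Eq.~\eqref{eq:expansion}.

\noindent{\bf Step 3:} We separate the dependence on $G$ from that on $X$. For nonzero reals $y_1,\ldots,y_k$, let
\begin{equation}
\psi_k(y_1,\ldots,y_k)\coloneqq\frac{(-1)^{k-1}}{2\pi ik}\oint\sgn(\mathrm{Re}\,z)\prod_{p=1}^k\frac{y_p}{z-y_p}\,dz,
\end{equation}
with contours as above enclosing all $y_p$. Rescaling $z$ shows that $\psi_k(\lambda y_1,\ldots,\lambda y_k)=\lambda\psi_k(y_1,\ldots,y_k)$ for $\lambda>0$.

Let $X=\sum_xxQ_x$ be the spectral decomposition. Insert
\begin{equation}
Y=\sum_{x,l}\kappa4^{-l}x\;Q_x\otimes P_l,\qquad D=\sum_{a,b}\ketbra ab\otimes D_{ab}
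\end{equation}
into Eq.~\eqref{eq:tau}. Write the indices of the $k$ projections on $E$ as $l+j_1,\ldots,l+j_k$ with $j_1=0$. By homogeneity, the factor $\kappa4^{-l}$ can be pulled out of $\psi_k$. This gives
\begin{equation}
\tau_k=\sum_{\bm a,\bm b,\bm j}\alpha_{\bm a\bm b\bm j}(G)\,\xi_{\bm a\bm b\bm j}(X),
\end{equation}
where
\begin{align}
\alpha_{\bm a\bm b\bm j}(G)&\coloneqq\sum_l\kappa4^{-l}\,\tr\bigl[P_{l+j_1}D_{a_1b_1}\cdots P_{l+j_k}D_{a_kb_k}\bigr],\\
\xi_{\bm a\bm b\bm j}(X)&\coloneqq\sum_{x_1,\ldots,x_k}\psi_k(4^{-j_1}x_1,\ldots,4^{-j_k}x_k)\,\tr\bigl[Q_{x_1}\ketbra{a_1}{b_1}\cdots Q_{x_k}\ketbra{a_k}{b_k}\bigr].
\end{align}
The functions $\xi_{\bm a\bm b\bm j}$ do not depend on $G$. By the band condition, $\alpha_{\bm a\bm b\bm j}(G)=0$ unless $|j_{p+1}-j_p|\le w$ for all $p<k$. This leaves at most $(d^2(2w+1))^k$ indices for each $k$, and at most $L$ in total for $2\le k\le m$. The span of the corresponding functions is the required space.
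\end{proof}

It follows that the regular channels fall into finitely many classes within which the gains agree multiplicatively.

\begin{lemma}\label{lem:net}
Let $\theta\in(0,1/2)$, $\eta\coloneqq c\theta/2$, and $m\coloneqq1+\lceil c^{-1}\log(1/\eta)\rceil$. Let $L$ be as in Lemma~\ref{lem:expansion}. There is a set $\mathcal G$ of at most $(1+2/\eta)^L$ $(c,w)$-regular Gram operators such that every $(c,w)$-regular $G$ has a partner $G'\in\mathcal G$ with
\begin{equation}
(1-\theta)g_G\le g_{G'},\qquad(1-\theta)g_{G'}\le g_G.\label{eq:net}
\end{equation}
\end{lemma}
\begin{proof}
Consider the functions $\ell_G/g$ on $\{X\in\mathcal H:g(X)>0\}$. By Lemma~\ref{lem:expansion}, they lie in the unit ball, for the supremum norm, of a real vector space of dimension at most $L$. A maximal $\eta$-separated family among them has at most $(1+2/\eta)^L$ members, by comparison of volumes. Let $\mathcal G$ contain one Gram operator for each member.

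Since $(1-c)^{m-1}\le\eta$, Eq.~\eqref{eq:expansion} shows that every regular $G$ has a partner $G'\in\mathcal G$ with
\begin{equation}
|g_G(X)-g_{G'}(X)|\le2\eta\,g(X)=c\theta\,g(X).\label{eq:relative}
\end{equation}
This holds trivially when $g(X)=0$, and it extends to noninvertible $X$ by continuity.

For a regular $G$, the partial trace of $G\le I_A\otimes\sigma$ gives $\tr\sigma\ge1$. Hence $G\ge c\,I_A\otimes\sigma/\tr\sigma$. The Gram operator $I_A\otimes\sigma/\tr\sigma$ defines the channel $Y\mapsto Y\otimes\sigma/\tr\sigma$, whose gain is $g$. Lemma~\ref{lem:gram} therefore gives $g_G\ge cg$, and likewise $g_{G'}\ge cg$. The right-hand side of Eq.~\eqref{eq:relative} is thus at most $\theta\min\{g_G(X),g_{G'}(X)\}$, which implies Eq.~\eqref{eq:net}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Put $\theta\coloneqq\delta/2$. Take $c$ and $w$ from Lemma~\ref{lem:regular} and $\mathcal G$ from Lemma~\ref{lem:net}. Let $\cT$ consist of the channels $\cN_{G'}$ with $G'\in\mathcal G$ and one finite-dimensional complementary channel of each. Since $m=O(d^3\delta^{-1}\log(d/\delta))$ and $w=O(\log(d/\delta))$, the bound on $|\cT|$ follows. In the first two steps, all channels are finite-dimensional.

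\noindent{\bf Step 1:} We define $\cN^+$. Let $G$ be a Gram operator of $\cN$, let $\widetilde G$ be given by Lemma~\ref{lem:regular}, and let $G'\in\mathcal G$ be a partner of $\widetilde G$. Set $\cN^+\coloneqq\cN_{G'}$. Lemmas~\ref{lem:net} and \ref{lem:gram} give
\begin{equation}
g_{G'}\ge(1-\theta)g_{\widetilde G}\ge(1-\theta)^2g_G\ge(1-\delta)g_G.
\end{equation}
By Eq.~\eqref{eq:gain}, this says $\cN_{[\delta]}\preceq\cN^+$. Lemma~\ref{lem:order} then gives the second inequality in Eq.~\eqref{eq:secrecy}. The output of $\bigotimes_i(\cN_i)_{[\delta]}$ is block diagonal in the erasure pattern, and the block without erasures is $(1-\delta)^n$ times the output of $\bigotimes_i\cN_i$. This gives the first inequality.

Lemma~\ref{lem:order} also gives $I_{\cN^+}\ge(1-\delta)I_{\cN}\ge I_{\cN}-2\delta\log d$. In the other direction, Eq.~\eqref{eq:net} says $(\cN^+)_{[\theta]}\preceq\cN_{\widetilde G}$. By Lemmas~\ref{lem:order} and \ref{lem:gram},
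\begin{equation}
I_{\cN^+}\le I_{\widetilde G}+2\theta\log d\le I_{\cN}+4\theta\log d+2h_2(\theta)=I_{\cN}+\varepsilon_\delta.
\end{equation}

\noindent{\bf Step 2:} We define $\cN^-$ as the chosen complementary channel of $(\cN^c)^+$. For a code $\rho$, let $\varphi$ be as in Lemma~\ref{lem:duality}, and write $\beta[\cM]\coloneqq\beta\bigl(\cM(\varphi),\cM(\cP(\varphi))\bigr)$. Then
\begin{align}
\Perr\Bigl(\rho,\bigotimes_i\cN_i\Bigr)&\le2\beta\Bigl[\bigotimes_i\cN_i^c\Bigr]\le2(1-\delta)^{-n}\beta\Bigl[\bigotimes_i(\cN_i^c)_{[\delta]}\Bigr]\\
&\le2(1-\delta)^{-n}\beta\Bigl[\bigotimes_i(\cN_i^c)^+\Bigr]\le8(1-\delta)^{-n}\Perr\Bigl(\rho,\bigotimes_i\cN_i^-\Bigr).
\end{align}
The first and last inequalities are Lemma~\ref{lem:duality}. The second keeps only the block without erasures in the squared Hilbert--Schmidt norm that defines $\beta$. The third is Lemma~\ref{lem:order}. This proves Eq.~\eqref{eq:reliability}.

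Now let $\rho_{RAS}$ have a purification on $RASR'$, and let $B$ and $E$ be the outputs of $\cN$ and $\cN^c$. The duality $H(R|BS)=-H(R|ER')$ gives
\begin{equation}
I(R:B|S)+I(R:E|R')=H(R|S)+H(R|R').
\end{equation}
The right-hand side does not depend on the channel. Hence Eq.~\eqref{eq:information} for $\cN^-$ follows from Eq.~\eqref{eq:information} for $(\cN^c)^+$.

\noindent{\bf Step 3:} We extend the assignment to infinite-dimensional outputs. Let $\Pi_k$ project onto the first $k$ vectors of an orthonormal basis $v_1,v_2,\ldots$ of the output space. Let $\cN^{(k)}$ be $\cN$ followed by the channel $Y\mapsto\Pi_kY\Pi_k+\tr[(I-\Pi_k)Y]\ketbra{v_1}{v_1}$. Then $\cN^{(k)}(X)\to\cN(X)$ in trace norm. Moreover, $I_{\cN^{(k)}}(\rho)\to I_{\cN}(\rho)$, by data processing and the lower semicontinuity of the relative entropy.

Since $\cT$ is finite, the pair assigned to $\cN^{(k)}$ is constant along a subsequence. We assign this pair to $\cN$. The relation $\cN_{[\delta]}\preceq\cN^+$ and Eq.~\eqref{eq:information} follow by taking limits, and Eq.~\eqref{eq:secrecy} follows as in Step~1. Equation~\eqref{eq:reliability} holds because the decoder can begin by converting each $\cN_i$ into a member of its subsequence.
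\end{proof}

\section{Universal classical-quantum resolvability coding}\label{sec:resolvability}
Let $\cX$ be an alphabet with $d\ge2$ letters, and let $P$ be a distribution on $\cX$. We write $I(P,W)$ for the Holevo information of a c-q channel $W$. For $r\ge0$, let $\cW(r)$ be the class of all c-q channels with $I(P,W)\le r$ and arbitrary separable output.

A resolvability code $\cC$ of length $n$ consists of a codebook $M$, which is a multiset in $\cX^n$, and a target distribution $Q$ on $\cX^n$. In Ref.~\cite{MHH}, $Q$ is uniform on a type class. With $W^{\otimes n}(Q)\coloneqq\sum_{\bm x}Q(\bm x)W^{\otimes n}(\bm x)$, the error of the code is
\begin{equation}
\Delta(\cC,W)\coloneqq\Bigl\|\frac1{|M|}\sum_{\bm x\in M}W^{\otimes n}(\bm x)-W^{\otimes n}(Q)\Bigr\|_1.
\end{equation}
For a sequence of codes, we define the pointwise and the uniform exponent by
\begin{align}
e(r)&\coloneqq\inf_{\substack{W\in\cW(r)\\\text{finite-dimensional}}}\liminf_{n\to\infty}-\frac1n\log\Delta(\cC_n,W),\\
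e_{\rm u}(r)&\coloneqq\liminf_{n\to\infty}-\frac1n\log\sup_{W\in\cW(r)}\Delta(\cC_n,W).
\end{align}
In the second definition, the channel and its dimension may depend on $n$ and on the codebook.

\begin{theorem}[Criterion for universal resolvability]\label{theo:resolvability}
For every $\delta\in(0,1)$, there is a finite set $\cV_\delta$ of finite-dimensional c-q channels, depending only on $\cX$ and $\delta$, such that for all $P$ and $r$ and every code $\cC$ of any length $n$,
\begin{equation}
(1-\delta)^n\sup_{W\in\cW(r)}\Delta(\cC,W)\le\sup_{W\in\cW(r)}\Delta(\cC,W_{[\delta]})\le\max_{V\in\cV_\delta\cap\cW(r+\varepsilon_\delta)}\Delta(\cC,V).\label{eq:finite_test}
\end{equation}
For every sequence $\{\cC_n\}$ of codes and every $r_0>0$, the following are equivalent.
\begin{enumerate}
\item $\Delta(\cC_n,W_{[\delta]})\to0$ for every $\delta\in(0,1)$ and every finite-dimensional $W$ with $I(P,W)<r_0$.
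\item $\sup_{W\in\cW(r)}\Delta(\cC_n,W_{[\delta]})\to0$ for every $\delta\in(0,1)$ and every $r<r_0$.
\end{enumerate}
Furthermore, $e(r')\le e_{\rm u}(r)\le e(r)$ whenever $r<r'$. In particular, the two exponents agree for all but countably many $r$.
\end{theorem}
\begin{proof}
Regard $W$ as a quantum channel $\cN$ that first measures its input in the basis $\{\ket x\}$. Put $W^\pm(x)\coloneqq\cN^\pm(\ketbra xx)$, and let $\cV_\delta$ be the finite set of c-q channels obtained in this way. Equation~\eqref{eq:information}, with $R$ a copy of the input letter, gives $|I(P,W^\pm)-I(P,W)|\le\varepsilon_\delta$. Equation~\eqref{eq:secrecy}, with $X$ the difference of the two input distributions, gives Eq.~\eqref{eq:finite_test}.

The second condition clearly implies the first. Conversely, given $\delta$ and $r<r_0$, choose $\delta'\le\delta/2$ with $r+\varepsilon_{\delta'}<r_0$, and apply Theorem~\ref{theo:main} with $\delta'$. Then
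\begin{equation}
(1-\delta)g_{\cN}\le(1-\delta/2)(1-\delta')g_{\cN}\le(1-\delta/2)g_{\cN^+},
\end{equation}
so $\Delta(\cC_n,W_{[\delta]})\le\Delta(\cC_n,(W^+)_{[\delta/2]})$ by Lemma~\ref{lem:order}. As $W$ ranges over $\cW(r)$, the right-hand side ranges over finitely many sequences. Each tends to zero by the first condition.

Finally, $e_{\rm u}(r)\le e(r)$ by definition. If $\varepsilon_\delta\le r'-r$, then Eq.~\eqref{eq:finite_test} gives $e_{\rm u}(r)\ge e(r')+\log(1-\delta)$, and we let $\delta\to0$. The last claim holds because the monotone function $e$ has at most countably many discontinuities.
\end{proof}

\begin{remark}
The first condition holds for any sequence of codes that achieves resolvability for each fixed finite-dimensional channel with $I(P,W)<r_0$, however slowly its errors decay. No expansion, symmetry, or constant composition is assumed.
\end{remark}

\section{Universal private channel coding}\label{sec:private}
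A private code $\cC$ of length $n$ assigns a distribution $Q_j$ on $\cX^n$ to each message $j\in\{1,\ldots,J\}$, and specifies a target distribution $Q$. Its leakage to an eavesdropper with channel $W$ is
\begin{equation}
\Delta(\cC,W)\coloneqq\frac1J\sum_{j=1}^J\bigl\|W^{\otimes n}(Q_j)-W^{\otimes n}(Q)\bigr\|_1.
\end{equation}
The results below also hold if this average is replaced by the maximum throughout. We write $\Perr(\cC,W)$ for the average error of a receiver who has channel $W$ and uses the best decoder for it.

The sender cannot erase the eavesdropper's outputs, but can achieve the same effect. Let $\Lambda_\delta$ replace a letter, with probability $\delta$, by a fresh sample from $P$. Then $W\circ\Lambda_\delta$ is obtained from $W_{[\delta]}$ by replacing the erasure flag with the state $\sum_xP(x)W(x)$. Revealing whether the letter was replaced adds at most $h_2(\delta)$ to the Holevo information and raises it to $(1-\delta)I(P,W)$. Hence the receiver loses at most $\delta\log d+h_2(\delta)$ in Holevo information.

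\begin{theorem}[Derandomization]\label{theo:private}
For each $n$, let $\cC_n$ be a random private code that takes finitely many values and whose law does not depend on the channels. Let $0\le r_E<r_E'$ and $r_B'<r_B\le H(P)$. Below, $V$ denotes a fixed finite-dimensional c-q channel, and the suprema run over c-q channels with arbitrary separable output.
\begin{enumerate}
\item If $\mathbb{E}\,\Delta(\cC_n,V)\to0$ for every $V$ with $I(P,V)<r_E'$, then for every $\delta\in(0,1)$,
\begin{equation}
\mathbb{E}\sup_{I(P,W)\le r_E}\Delta(\cC_n,W\circ\Lambda_\delta)\to0.
\end{equation}
\item If $\mathbb{E}\,\Delta(\cC_n,V)\le e^{-na+o(n)}$ for every $V$ with $I(P,V)<r_E'$, then
\begin{equation}
\mathbb{E}\sup_{I(P,W)\le r_E}\Delta(\cC_n,W)\le e^{-na+o(n)}.
\end{equation}
\item If $\mathbb{E}\,\Perr(\cC_n,V)\le e^{-nb+o(n)}$ for every $V$ with $I(P,V)>r_B'$, then
\begin{equation}
\mathbb{E}\sup_{I(P,W)\ge r_B}\Perr(\cC_n,W)\le e^{-nb+o(n)}.
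\end{equation}
\end{enumerate}
In the hypotheses, the constants $a$ and $b$ do not depend on $V$, while the $o(n)$ terms may. There is a single deterministic sequence of codes that satisfies, without the expectations, all conclusions whose hypotheses hold.
\end{theorem}
\begin{proof}
Take $\delta'$ so small that $\varepsilon_{\delta'}<\min\{r_E'-r_E,\,r_B-r_B'\}$. Let $\cV_E$ and $\cV_B$ consist of the members of $\cV_{\delta'}$ with $I(P,V)<r_E'$ and $I(P,V)>r_B'$, respectively. Then $W^+\in\cV_E$ whenever $I(P,W)\le r_E$, and $W^-\in\cV_B$ whenever $I(P,W)\ge r_B$.

The channels $W^\pm$ depend on neither the code nor the message. Theorem~\ref{theo:main} therefore gives, for every realization of the code,
\begin{align}
\sup_{I(P,W)\le r_E}\Delta(\cC_n,W\circ\Lambda_\delta)&\le\sum_{V\in\cV_E}\Delta(\cC_n,V)\qquad(\delta\ge\delta'),\\
\sup_{I(P,W)\le r_E}\Delta(\cC_n,W)&\le(1-\delta')^{-n}\sum_{V\in\cV_E}\Delta(\cC_n,V),\\
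\sup_{I(P,W)\ge r_B}\Perr(\cC_n,W)&\le8(1-\delta')^{-n}\sum_{V\in\cV_B}\Perr(\cC_n,V).
\end{align}
The index sets are finite and independent of $n$. Taking expectations, and using that $\delta'$ can be arbitrarily small, proves the three statements.

For the last claim, if the first hypothesis holds, choose $\delta_n\to0$ so slowly that the first conclusion remains true with $\delta=\delta_n$. By Markov's inequality, some realization of $\cC_n$ makes each relevant supremum at most four times its expectation. This covers every fixed $\delta$. Indeed, for $\delta>\delta_n$, the channel $W\circ\Lambda_\delta$ is a post-processing of $W\circ\Lambda_{\delta_n}$.
\end{proof}

For instance, the soft-covering bound of Ref.~\cite{ChengGao} verifies the first hypothesis when each message has $\lceil e^{nr_E'}\rceil$ codewords drawn independently from $P^{\otimes n}$. The theorem needs no concentration inequality, so it applies equally to ensembles with little randomness, such as seeded schemes~\cite{BTV,BCDFW}, whenever they satisfy its hypotheses. The seed can then be fixed and published before the eavesdropper chooses her channel.

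\begin{remark}
The proof applies to codes with quantum inputs and to quantum codes, with $I(P,W)$ replaced by $I_{\cN}(\rho)$ for a fixed input state $\rho_{RA}$ and $\Lambda_\delta$ preparing $\rho_A$. Since Eq.~\eqref{eq:secrecy} allows different factors, it also reduces an eavesdropper who varies her channel nonadaptively from use to use to one with a fixed finite set of choices.
\end{remark}

\section{Limits of the reduction}\label{sec:limits}
We rule out two natural strengthenings of Theorem~\ref{theo:main}. First, for quantum inputs, exact domination is impossible without the erasures.

\begin{proposition}
Let $d=2$. Suppose that every channel $\cN$ is assigned a member $\cN^+$ of a finite set of finite-dimensional channels such that $\cN\preceq\cN^+$. Then $I_{\cN^+}(\rho)-I_{\cN}(\rho)=\log2$ for some $\cN$ and $\rho$.
\end{proposition}
\begin{proof}
Two projective measurements with noncommuting projectors must be assigned the same channel $\cM$. By domination, $\cM$ maps each of the two measurement bases to a pair of orthogonal states. The products $K_f^\dagger K_{f'}$ of its Kraus operators are then diagonal in both bases, and hence scalar. By the Knill--Laflamme condition~\cite{KnillLaflamme}, $\cM$ is reversible. For a maximally entangled $\rho_{RA}$, we get $I_{\cM}(\rho)=2\log2$, whereas each measurement gives $\log2$.
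\end{proof}

Second, the test channel cannot in general simulate the original channel, even approximately. Thus Theorem~\ref{theo:main} cannot be obtained by upgrading in the classical sense. The statement is of the same nature as the incompressibility studied in Ref.~\cite{Wolff}. We claim no novelty for it and include a short proof.

\begin{proposition}
There are a finite alphabet $\cX$ and $\varepsilon_0>0$ with the following property, where $P$ is uniform. For every $d_0$, there is a c-q channel $W$ for which no c-q channel $V$ of output dimension at most $d_0$ and no channel $\Phi$ satisfy both
\begin{equation}
I(P,V)\le I(P,W)+\varepsilon_0\qquad\text{and}\qquad\max_x\|\Phi(V(x))-W(x)\|_1\le\varepsilon_0.
\end{equation}
\end{proposition}
\begin{proof}
Quantum expanders~\cite{Hastings} provide constants $k$ and $\lambda>0$ and, for arbitrarily large $N$, unitaries $U_1,\ldots,U_k$ on $\mathbb{C}^N$ such that every operator $K$ satisfies
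\begin{equation}
\frac1k\sum_{j=1}^k\|U_jK-KU_j\|_2^2\ge\lambda\bigl(\|K\|_2^2-|\tr K|^2/N\bigr).\label{eq:expander}
\end{equation}
Take $N\ge2d_0$ and $\cX=\{1,\ldots,k\}\times\{0,1,2,3\}$. Let $W(j,s)$ be the state proportional to $T_{js}\coloneqq2I+(i^sU_j+i^{-s}U_j^\dagger)/2$.

Suppose that $V$ and $\Phi$ exist. We write $o(1)$ for quantities that vanish with $\varepsilon_0$, uniformly in $N$ and $d_0$. The continuity of the conditional entropy~\cite{Winter} gives $I(P,V)-I(P,\Phi\circ V)\le o(1)$. If $\Phi$ has a dilation with output $B$ and environment $C$, this difference is $I(X:C|B)$. By the Fawzi--Renner theorem~\cite{FawziRenner}, some channel acting on $B$ restores the state on $XBC$ with fidelity at least $e^{-I(X:C|B)/2}$. Undoing the dilation gives a channel $\mathcal R$ with $\|\mathcal R\circ\Phi(V(x))-V(x)\|_1=o(1)$ for all $x$.

The channel $\Psi\coloneqq\Phi\circ\mathcal R$ then satisfies $\|\Psi(W(x))-W(x)\|_1=o(1)$. Since $U_j=\frac12\sum_si^{-s}T_{js}$ and $\tr T_{js}\le3N$, its Kraus operators $K_f$ obey
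\begin{equation}
\sum_f\|U_jK_f-K_fU_j\|_2^2=2N-2\,\mathrm{Re}\,\tr[U_j^\dagger\Psi(U_j)]\le2\|\Psi(U_j)-U_j\|_1\le o(1)N.
\end{equation}
As $\Psi$ factors through dimension $d_0$, each $K_f$ can be taken to have rank at most $d_0$, so $|\tr K_f|^2\le d_0\|K_f\|_2^2$. Summing Eq.~\eqref{eq:expander} over $f$ gives $\lambda N/2\le o(1)N$. This is false for small $\varepsilon_0$.
\end{proof}

For this alphabet and small $\delta$, some $W^+$ is therefore at least as good as $W_{[\delta]}$ in every binary test, at every blocklength and with any side information, and yet cannot simulate it.

\section{Discussion}
We have shown that, for a finite input dimension, the secrecy of any code against product channels of unbounded output dimension is controlled by finitely many test channels. The cost is an arbitrarily small loss of rate, together with either a small erasure probability or a small loss of exponent. Reliability is controlled in the same way at the level of exponents. The expander condition of Ref.~\cite{MHH} keeps two advantages: it can be checked on the codebook alone, and it has no rate slack. Our test channels are selected by a packing argument, which bounds their number but not their dimensions. Our reliability statements also concern only the encoder, and a channel-independent decoder can lose in the error exponent~\cite{WHMC}.

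Three questions remain. We do not know whether the doubly exponential bound on the number of test channels is necessary. We do not know whether the equivalence in Theorem~\ref{theo:resolvability} survives without erasures when the errors decay subexponentially. Finally, our argument does not cover eavesdroppers who choose later channels according to earlier outputs, and it would be useful to know whether a finite reduction exists for them.

\end{document}
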